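# Seating Orders for the Weighted Chinese Restaurant Algorithm in Finite Normal Mixtures

Claude

*Autonomous unpublished manuscript*

The generalized weighted Chinese restaurant (GWCR) algorithm estimates the pieces $m_{k,N}$ of the marginal density of a finite mixture by seating the observations one at a time. We ask how much can be saved by choosing their order. The data are $n$ observations from a location mixture of $d\ge2$ normals with known variance, and the prior is conjugate with $N\ge d$ components. We show that every order fixed before the seating begins, even with knowledge of the true mixture, needs at least a positive power of $n$ draws to estimate $m_{d,N}$. In contrast, when $N=d$, any number of draws tending to infinity suffices for a rule that uses the current seating and a $\sqrt n$-consistent pilot estimate to choose between two random observations. We also find the exact optimum among orders fixed in advance whose positions are uniformly distributed and whose initial segments resemble the sample. It is attained by stratifying the ranks, and its exponent is $\operatorname{tr}(F^2)/2+\alpha\{1-(k+d)/(2N)\}$, where $F$ is the fraction of missing information and $\alpha/N$ is the Dirichlet parameter. This holds for $k=d$, and for $d<k\le N$ when $\alpha/N<1/2$. Shuffling is strictly worse.

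KEY WORDS: Discrepancy; Dirichlet prior; Importance sampling; Missing information; Sequential imputation; Weighted Bayes factor.

## 1. INTRODUCTION

Suppose that $\mathbf X=(X_1,\ldots,X_n)$ is an iid sample from the distribution $P_0$ with density

$$f_0(x)=\int\phi(x-y)\,dQ_0(y)=\sum_{j=1}^d w_{j,0}\,\phi(x-y_{j,0}),$$

where $\phi$ is the standard normal density, $d\ge2$, the weights are positive and $y_{1,0}<\cdots<y_{d,0}$. Ishwaran, James and Sun (2001), hereafter IJS, estimate $d$ using a prior on mixing distributions with $N\ge d$ atoms. The weights are $\text{Dirichlet}_N(a,\ldots,a)$ with $a=\alpha/N$, and the atoms are iid from $H=\mathrm N(0,A)$. They write the marginal density of $\mathbf X$ as $\sum_k m_{k,N}$, where $m_{k,N}$ is the contribution of the partitions $\mathbf p$ of the sample with $n(\mathbf p)=k$ cells. Dimensions are compared by the weighted Bayes factor $\Delta(k,k')=m_{k,N}/m_{k',N}$.

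The pieces $m_{k,N}$ are computed by the GWCR algorithm, an importance sampler that treats the observations as customers and seats them in turn. The pieces do not depend on the order of arrival, but the sampler does. IJS (Remark 2) note that this can matter in small samples, and they shuffle the data before each draw. It is natural to ask instead which order is best.

We will see that the order matters increasingly as $n$ grows. When $N=d$, the same seating rule needs exponentially many draws if the data are sorted, and at least polynomially many under any order chosen in advance. If the order may respond to the seating, the number of draws need only tend to infinity.

### 1.1 Earlier Work

The GWCR algorithm is a form of sequential imputation (Kong, Liu and Wong 1994; see also Lo, Brunner and Chan 1996 and MacEachern, Clyde and Liu 1999). Kong, Liu and Wong advise processing the most complete cases first. Hairault, Robert and Rousseau (2022) find in simulations that the method is among the most reliable for the marginal density of a finite mixture. We know of no published result on the best order for this problem.

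Chatterjee and Diaconis (2018) showed that the cost of importance sampling is governed by the log weight under the target distribution, and our Lemma 1 is a version of their argument. The closest study of order is by Diaconis and Kolesnik (2021). They compare fixed, random and greedy orders for counting certain perfect matchings, and find exponential costs with different constants.

We also borrow two ideas from other areas. Balanced orders improve on shuffling in stochastic gradient descent (Lu, Guo and De Sa 2022). A choice between two random candidates greatly reduces imbalance in allocation and discrepancy problems (Azar, Broder, Karlin and Upfal 1999; Dwivedi, Feldheim, Gurel-Gurevich and Ramdas 2019).

### 1.2 Outline of Paper

Section 2 describes the algorithm and how its cost is measured. Section 3 gives the lower bound for all orders fixed in advance, and Section 4 shows how feedback removes it. Section 5 finds the best representative order, and Section 6 gives an example. The theorems are proved in the Appendix. Throughout, $Q_0$, $N$, $\alpha$ and $A$ are fixed and $n\to\infty$.

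## 2. THE GWCR ALGORITHM AND ITS COST

### 2.1 Seating Rules and Orders

It is convenient to label the $N$ tables. Write $x_r$ for the $r$th customer and $z_r$ for that customer's table. Suppose that just before step $r$, table $j$ has $e_j$ customers with sum $t_j$. Let $h_{j,r}$ be the $\mathrm N(\tau_jt_j,\,1+\tau_j)$ density, where $\tau_j=(e_j+1/A)^{-1}$. The algorithm sets $z_r=j$ with probability

$$q_r(j)=\frac{(e_j+a)\,h_{j,r}(x_r)}{\lambda(r)},\qquad \lambda(r)=\sum_{l=1}^N(e_l+a)\,h_{l,r}(x_r).\tag{1}$$

It returns the partition $\mathbf p$ and the weight $\Lambda=\prod_r\lambda(r)/(\alpha+r-1)$. Up to a constant factor in $\Lambda$, this is the algorithm of IJS, Section 3.2. From $B=B_n$ independent draws we form

$$\widehat m_{k,N}=\frac1B\sum_{b=1}^B I\{n(\mathbf p^b)=k\}\,\Lambda^b .$$

An *order* is a rule that selects the next unseated customer using the data, the current partition and a random seed, which is renewed at each draw. It is *preset* if it ignores the partition.

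Given the data and the seed, each labelling $\mathbf z$ of the observations determines exactly one run. For that run, $\Lambda\prod_rq_r(z_r)$ is the joint prior density $m_N(\mathbf X,\mathbf z)$ of the data and labels. Hence $\widehat m_{k,N}$ is unbiased under every order.

We say that an order *succeeds* if $\widehat m_{k,N}/m_{k,N}\to1$ in probability, and *fails* if this ratio tends to $0$ in probability. The probability covers both the data and the simulation.

Let $\mathbb P^*$ be the law under which $\mathbf X\sim P_0^n$, the partition is drawn from its posterior given $n(\mathbf p)=k$, and the seed is independent. Put $L=\log(\Lambda/m_{k,N})$.

**Lemma 1.** *An order fails if $L-\log B\to+\infty$ in $\mathbb P^*$-probability, and succeeds if $L-\log B\to-\infty$.*

*Proof.* Let $W=I\{n(\mathbf p)=k\}\Lambda/m_{k,N}$ for one draw. It has mean one given $\mathbf X$, and $\mathbb E(W;W\le u)=\mathbb P^*(L\le\log u)$. In the first case, the draws with $W\le KB$ contribute $o(1)$ to the mean, and a larger draw occurs with probability at most $1/K$. In the second, the draws with $W>B/K$ contribute $o(1)$, and the contribution of the others has conditional variance at most $1/K$. Let $K\to\infty$. □

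### 2.2 Missing Information

Let $\theta=(w_j,y_j)_{j\le m}$ specify a mixture with density $f_\theta$, and put $p_j(x)=w_j\phi(x-y_j)/f_\theta(x)$. Let $\xi(x,j)\in\Re^{2m}$ have $j$th block $w_j^{-1/2}(1,\,x-y_j)$ and zeros elsewhere. Write $s(x)$ and $V(x)$ for the mean and covariance of $\xi(x,j)$ when $j$ has probabilities $p_j(x)$. Let $\mu$ be the unit vector with blocks $(\sqrt{w_j},0)$. Then

$$\mu^T\xi(x,j)=1,\qquad \int s\,f_\theta=\mu,\qquad F_\theta:=\int Vf_\theta=I-\int ss^Tf_\theta .\tag{2}$$

Write $F$ for $F_\theta$ at the true parameter $\theta_0$. The coordinates of $\xi$ form an orthonormal basis for the constants and the complete-data scores. Thus the nonzero eigenvalues of $F$ are those of the fraction of missing information, which is the rate matrix of the EM algorithm (Dempster, Laird and Rubin 1977).

The common null space of the matrices $V(x)$ consists of the $t$ for which $t^T\xi(\cdot,j)$ is the same affine function for every $j$. It has dimension two. The coordinates of $s$ at $\theta_0$ are linearly independent functions, so $I-F$ is positive definite. Therefore the other $2d-2$ eigenvalues of $F$ lie in $(0,1)$.

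## 3. PRESET ORDERS

A preset order has considerable freedom. It may begin with observations whose labels are nearly certain, or with long runs of almost equal values, and it may be tailored to $Q_0$. Nevertheless it cannot avoid a polynomial cost.

**Theorem 1.** *Let $k=d\le N$. There are constants $c,c'>0$, depending only on $Q_0$, with the following properties.*

*(a) Every preset order fails if $\limsup\log B/\log n<c$. For $d\ge3$ one may take*

$$c=\frac{\omega^2}{4(d-1)},\qquad \omega=\sum_{j=2}^{d-1}\inf_x\{1-p_j(x)\},$$

*with $p_j$ evaluated at $\theta_0$.*

*(b) The increasing order fails if $B\le e^{c'n}$.*

The reason for (a) is that the algorithm treats its own random labels as evidence. The posterior regards fluctuations in the early labels as noise, whereas (1) reinforces them. A preset order can balance the observations, but it cannot balance labels that have not yet been drawn.

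## 4. A FEEDBACK ORDER

An order that sees the labels can offset them. Take $N=d$, and let $\widehat\theta$ be a pilot estimate with $\sqrt n(\widehat\theta-\theta_0)=O_p(1)$, such as the moment estimate (Lindsay 1989). Hats denote evaluation at $\widehat\theta$. The *two-choice order* selects customer $r\le n/2$ as follows.

1. Match tables to pilot components by the permutation $\pi$ maximizing $\sum_{i<r}\log\widehat p_{\pi(z_i)}(x_i)$. Break ties using the order in which the tables were opened.
2. Compute the imbalance $U=\sum_{i<r}\{\widehat\xi(x_i,\pi(z_i))-\widehat\mu\}$.
3. Draw two unseated customers uniformly with replacement. Take the one with the smaller value of $U^T\widehat s(x)$, or the first if they tie.

The remaining customers arrive in uniformly random order. Every customer is seated by (1).

**Theorem 2.** *Let $k=N=d$ and $\sqrt n(\widehat\theta-\theta_0)=O_p(1)$. For the two-choice order, $L=O_p(1)$ under $\mathbb P^*$. Hence this order succeeds whenever $B\to\infty$, however slowly.*

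REMARK 1. Steps 1 and 2 need only the counts and sums $(e_j,t_j)$, so a draw still takes $O(n)$ operations. The pilot enters neither the seating rule nor the formula for the weight, so a poor pilot causes no bias.

REMARK 2. For fixed $a$, the piece $m_{d,N}$ is a known multiple of $m_{d,d}$; see (5) below. Thus Theorem 2 also estimates $m_{d,N}$ for $N>d$, provided the restaurant is limited to $d$ tables. Theorem 1 shows that limiting the tables is not enough by itself.

## 5. REPRESENTATIVE ORDERS

When $d$ is unknown, one would like a single order that needs no pilot and serves all the pieces at once. Define the discrepancy of the first $r$ customers by

$$D_r=\sup_x\Big|\#\{i\le r:x_i\le x\}-\frac rn\,\#\{i\le n:X_i\le x\}\Big| .$$

**Representative and stratified orders.** A preset order is *representative* if, given $\mathbf X$, each $x_r$ is uniform on the sample, and $\sup_{n\ge r}\mathbb ED_r/r\to0$ as $r\to\infty$. It is *stratified* if, in addition, $D_r\le C\log(2r)$ for a constant $C$.

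The shuffle is representative. For a stratified order, take the first $n$ terms $v_1,\ldots,v_n$ of the van der Corput sequence $0,\frac12,\frac14,\frac34,\frac18,\ldots$, and one shift $J$ uniform on $\{1,\ldots,n\}$. Let $x_r$ be the observation whose rank is $\operatorname{rank}(v_r)+J$ modulo $n$.

The number of $v_1,\ldots,v_r$ in any subinterval of $[0,1)$ is $r$ times its length, up to $O(\log 2r)$ (Niederreiter 1992, Chapter 3). A half-line of observations corresponds to at most two such intervals. Applying this bound at $r$ and at $n$ gives $D_r\le C\log(2r)$.

**Theorem 3.** *Let $d\le k\le N$, and assume $a<1/2$ if $k>d$. Put*

$$\gamma_k=\tfrac12\operatorname{tr}(F^2)+\alpha\Big(1-\frac{k+d}{2N}\Big),$$

*and suppose that $\log B/\log n\to\gamma$.*

*(a) Every representative order fails if $\gamma<\gamma_k$.*

*(b) Every stratified order succeeds if $\gamma>\gamma_k$.*

*(c) For the shuffle, the threshold between failure and success is the strictly larger number $\gamma_k+\frac12\operatorname{tr}\{F(I-F)\}$.*

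The first term of $\gamma_k$ is the cost of noise in the labels. The second arises because the sampler opens surplus tables earlier than the posterior does. The extra term in (c) is the cost of imbalance in the observations, and stratification removes it entirely. The condition on $a$ covers the values $\alpha=1$, $N=15$ used by IJS.

REMARK 3. The exponent $\gamma_k$ decreases in $k$. Suppose that $a<1/2$, $d\le k<k'\le N$, and $\gamma$ lies strictly between the thresholds for $k'$ and $k$. Then the estimate of $\Delta(k,k')$, divided by its true value, tends to zero. Thus such a budget favors the larger model, under both stratification and shuffling.

REMARK 4. For $k=d$, the best exponent over *all* preset orders lies between the constant $c$ of Theorem 1 and $\gamma_d$. We have not determined it.

## 6. EXAMPLE

Take $k=N=d=2$, with equal weights and atoms $\pm y$. Code the label as $z=\pm1$, so that $\operatorname{Var}(z|x)=\operatorname{sech}^2(yx)$. By symmetry, the nonzero eigenvalues of $F$ belong to the functions $z-yx/(1+y^2)$ and $zx-y$. They are

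$$(1+y^2)\,\mathbb E\operatorname{sech}^2(yX_1)\qquad\text{and}\qquad\mathbb E\{X_1^2\operatorname{sech}^2(yX_1)\}.$$

Quadrature gives the following exponents. The first two rows are the mixtures in Experiments 3 and 2 of IJS.

| Gap $2y$ | Eigenvalues | Shuffle | Stratified | Two-choice |
|---|---|---|---|---|
| 1.8 | 0.93, 0.33 | 0.63 | 0.49 | 0 |
| 3 | 0.64, 0.08 | 0.36 | 0.21 | 0 |
| 4 | 0.34, 0.02 | 0.18 | 0.06 | 0 |
| 6 | 0.042, 0.001 | 0.021 | 0.001 | 0 |

These are limiting values. We do not claim that the convergence is uniform in $Q_0$ or $A$.

## APPENDIX: PROOFS

The constants $C$ and $c_0$ are positive and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random quantity.

### A.1 Reduction to Independent Labels

Let $\Pi$ be the prior on $k$-component parameters with $\text{Dirichlet}_k(a,\ldots,a)$ weights and iid $H$ atoms, and let $m_k$ be its marginal density. Let $\Theta_n(J)$ be the set on which

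$$|w_j-w_{j,0}|+|y_j-y_{j,0}|\le Jn^{-1/2}\quad(j\le d),\qquad J^{-1}\le\sqrt n\,w_j\le J,\ \ |y_j|\le J\quad(j>d).$$

On this set,

$$|f_\theta-f_0|\le Cn^{-1/2}e^{C|x|}\min(f_\theta,f_0),\qquad |\log\{p_j(x)/w_j\}|\le C(1+|x|).\tag{3}$$

Let $\mathbb P_\theta$ be the law under which $\mathbf X\sim P_0^n$, the labels are conditionally independent with probabilities $p_j(X_i)$, and the seed is independent. The next lemma adapts the prior mass argument of Rousseau and Mengersen (2011).

**Lemma 2.** *Assume $k=d$, or $k>d$ and $a<1/2$. Put $\lambda_k=d-\frac12+\frac a2(k-d)$.*

*(a) $\log\{m_{k,N}/\prod_i f_0(X_i)\}=-\{\lambda_k+a(N-k)\}\log n+O_p(1)$.*

*(b) Let $\mathcal S_n\subseteq\Re$. If $\sup_{\theta\in\Theta_n(J)}\mathbb P_\theta(L\in\mathcal S_n)\to0$ for every $J$, then $\mathbb P^*(L\in\mathcal S_n)\to0$.*

*Proof.* Let $\mathcal L(\theta)=\prod_i f_\theta(X_i)/f_0(X_i)$. By (3), $\mathbb E\mathcal L^2$ and $\mathbb E\mathcal L^{-1}$ are bounded on $\Theta_n(J)$. Also $\Pi(\Theta_n(J))\asymp n^{-\lambda_k}$ for large $J$. Jensen's inequality gives

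$$\Big(\int\mathcal L\,d\Pi\Big)^{-1}=O_p(n^{\lambda_k}).\tag{4}$$

For an upper bound, put

$$g_0(y)=\prod_{j\le d}\big\{1-e^{-(y-y_{j,0})^2/(4d)}\big\},\qquad g_l(y)=y^{l-1}e^{-y^2/4}\quad(1\le l\le 2d).$$

Let $\mathcal D(\theta)=\max_l|\int g_l\,d(Q-Q_0)|$, where $Q$ is the mixing distribution of $\theta$. Each $g_l$ is a linear combination of a constant, normal densities of variance at least 2, and their derivatives. So $g_l=\phi*\tilde g_l$ with $\tilde g_l$ bounded.

Let $\mathcal A$ be the event that the sample mean of each $\tilde g_l$ is within $Kn^{-1/2}$ of its $P_0$ mean. Its probability is close to one for large $K$, and Hoeffding's inequality under $f_\theta$ gives $\mathbb E(\mathcal L;\mathcal A)\le C_K\exp(-c_0n\mathcal D^2)$.

Let $\varrho(y)=\min(1,\min_j|y-y_{j,0}|)$, and take small disjoint intervals $I_j$ around the true atoms. We have $g_0\ge c_0\varrho^2$. By Hermite interpolation, the span of $g_1,\ldots,g_{2d}$ approximates $1_{I_j}$ and $(y-y_{j,0})1_{I_j}$ to within $C\varrho^2$. Therefore

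$$\int\varrho^2\,dQ+|Q(I_j)-w_{j,0}|+\Big|\int_{I_j}(y-y_{j,0})\,dQ\Big|\le C\mathcal D .$$

If $\mathcal D\le u$ with $u$ small, each $I_j$ contains an atom of weight at least $c_0$. Label these atoms $1,\ldots,d$. Given the other atoms and weights, their $2d-1$ free parameters lie in a set of volume at most $Cu^{2d-1}$. Each other atom satisfies $w\varrho(y)^2\le Cu$, and

$$\iint_{w\varrho^2\le Cu}w^{a-1}\,dw\,H(dy)=C'u^a\int\varrho^{-2a}\,dH,$$

which is finite because $a<1/2$. Hence $\Pi(\mathcal D\le u)\le Cu^{2\lambda_k}$ for all $u>0$. It follows that $\int\mathcal L\,d\Pi=O_p(n^{-\lambda_k})$.

Together with (4), the same bounds make the posterior mass of $\{\mathcal D>K'n^{-1/2}\}$ small in probability for large $K'$. For $u=K'n^{-1/2}$, all but a small fraction of the last double integral comes from $J^{-1}\le\sqrt nw\le J$, $|y|\le J$, with $J$ large. In that region the first $d$ components are within $O(n^{-1/2})$ of the truth. Thus, up to relabelling, the posterior mass outside $\Theta_n(J)$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$.

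For events $\mathcal E_n$, the Cauchy–Schwarz inequality gives

$$\mathbb E\int_{\Theta_n(J)}\mathbb P_\theta(\mathcal E_n|\mathbf X)\,\mathcal L\,d\Pi\le Cn^{-\lambda_k}\sup_{\Theta_n(J)}\mathbb P_\theta(\mathcal E_n)^{1/2}.$$

So events that are invariant under relabelling, and uniformly negligible on each $\Theta_n(J)$, are negligible under the posterior from $\Pi$. This includes the event that one of the $k$ labels is unused. Conditioning that posterior on $n(\mathbf p)=k$ gives $\mathbb P^*$, which proves (b). Part (a) follows from the identity (IJS, Section 2.2)

$$m_{k,N}=\binom Nk\frac{(ka)^{(n)}}{\alpha^{(n)}}\,m_k\,\Pi\{n(\mathbf p)=k\,|\,\mathbf X\},\tag{5}$$

in which the ratio of rising factorials has order $n^{-a(N-k)}$. □

From now on we work under $\mathbb P_\theta$, for an arbitrary sequence $\theta\in\Theta_n(J)$. The final counts and sums satisfy $|e_j-nw_j|+|t_j-e_jy_j|=O_p(\sqrt{nw_j})$. Stirling's formula and the normal integral then give

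$$\log\frac{m_N(\mathbf X,\mathbf z)}{\prod_r w_{z_r}\phi(x_r-y_{z_r})}=\big(\tfrac12-\alpha\big)\log n+(a-1)\sum_{j\le k}\log(nw_j)+O_p(1).$$

Combine this with Lemma 2(a) and $\log\mathcal L=O_p(1)$. For every order we obtain

$$L=\sum_{r=1}^n\rho_r-\frac{k-d}2\log n+O_p(1),\qquad \rho_r=\log\frac{p_{z_r}(x_r)}{q_r(z_r)} .\tag{6}$$

The term $\rho_1$ is $O_p(1)$. We divide the others into *phases* $(r_0,r_1]$. If $k=d$, the only phase is $(1,n]$.

The case $k>d$ arises only for representative orders. Put $n_1=\lfloor\epsilon_0\sqrt n\rfloor$, and let $\theta'$ be $\theta$ with its surplus atoms deleted and its weights renormalized. Among the first $n_1$ labels, redraw from $\theta'$ any that exceed $d$. This produces independent labels from $\theta'$, and changes nothing with probability at least $1-C\epsilon_0$. Replacing $\theta$ by $\theta'$ in $\rho_1,\ldots,\rho_{n_1}$ changes their sum by $O_p(1)$, by (3). We may therefore study $(1,n_1]$ under $\theta'$ and $(n_1,n]$ under $\theta$, and let $\epsilon_0\to0$ at the end.

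Within a phase, write $\theta$ for its parameter, $m$ for its number of components and $R=\sum_{r_0<r\le r_1}\rho_r$. Note that $r_0\asymp1/w_*$, where $w_*=\min_jw_j$. By (2) and (3), $F_\theta\to F\oplus I_{2(m-d)}$. Hence $L=\gamma_k\log n+o_p(\log n)$ follows from (6) if, in each phase,

$$R=\big\{\tfrac12\operatorname{tr}(F_\theta^2)+a(N-m)\big\}\log(r_1/r_0)+o_p(\log n).\tag{7}$$

The corresponding statement holds for lower bounds.

At step $r$ we abbreviate $p_j=p_j(x_r)$ and $V_r=V(x_r)$. Let $h$ be the $\mathrm N(0,1+A)$ density, and define

$$\delta_j=\log\frac{(e_j+a)h_{j,r}(x_r)}{rw_j\phi(x_r-y_j)},\qquad Z_r=\sum_{j\le m}p_je^{\delta_j},\qquad \nu_r=\frac{a(N-m)h(x_r)}{rf_\theta(x_r)} .$$

Then

$$\rho_r=-\delta_{z_r}+\log Z_r+\log(1+\nu_r/Z_r).\tag{8}$$

Write $\bar\delta$ and $\operatorname{Var}_r\delta$ for the mean and variance of $\delta_j$ under the probabilities $p_j$. Finally, put

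$$S_r=\sum_{i\le r}\{s(x_i)-\mu\},\qquad M_r=\sum_{i\le r}\{\xi(x_i,z_i)-s(x_i)\},\qquad T_r=S_r+M_r .$$

The $j$th block of $T_{r-1}$ is $T_{j,r-1}=w_j^{-1/2}(e_j-(r-1)w_j,\ t_j-e_jy_j)$.

Now $\delta_j$ is a quadratic in $x_r$. Its coefficients are functions of $T_{j,r-1}/(r\sqrt{w_j})$, $1/(rw_j)$ and $1/r$ that are smooth near the origin and vanish there. When these arguments are small, Taylor's theorem gives

$$\Big|\delta_j-\frac{\xi(x_r,j)^TT_{r-1}}r\Big|\le C(1+x_r^2)\Big\{\frac{|T_{j,r-1}|^2}{r^2w_j}+\frac1{rw_j}\Big\}.\tag{9}$$

### A.2 A Lower Bound for Preset Orders

**Lemma 3.** *Let $Y=\sum_iY^{(i)}$ be a sum of independent centered vectors, with covariance $\Gamma$, and put $\varsigma^2=\operatorname{tr}(\Gamma^2)+\sum_i\mathbb E|Y^{(i)}|^4$. Uniformly over nonrandom $v$,*

$$|Y+v|^2=\operatorname{tr}\Gamma+|v|^2+O_p(\varsigma+\varsigma^{1/2}|v|)\ \ge\ \operatorname{tr}\Gamma-O_p(\varsigma).$$

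*Proof.* Expanding the square gives $\operatorname{Var}|Y|^2\le2\varsigma^2$. Also $\operatorname{Var}(v^TY)\le\varsigma|v|^2$. Apply Chebyshev's inequality, and then minimize over $|v|$. □

We now condition on a preset order with $\max_r|x_r|\le2\sqrt{\log n}$, an event whose probability tends to one. Because the order is arbitrary, the tables need not resemble the true components. We therefore linearize around their expected state,

$$\bar e_{j,r}=\sum_{i<r}p_j(x_i),\qquad \bar y_{j,r}=\frac1{\bar e_{j,r}}\sum_{i<r}p_j(x_i)x_i,\qquad \delta_j^0=\log\frac{\bar e_{j,r}\,\phi(x_r-\bar y_{j,r})}{rw_j\,\phi(x_r-y_j)} .$$

Let $H_r$ be the symmetric block diagonal matrix satisfying

$$\xi(x,j)^TH_r\,\xi(x',j)=\{1+(x-\bar y_{j,r})(x'-\bar y_{j,r})\}/\bar e_{j,r}$$

for all $x,x',j$. Put

$$\sigma_r^2=\operatorname{tr}\Big\{V_rH_r\Big(\sum_{i<r}V_i\Big)H_r\Big\},\qquad b_r=\sum_j\frac{p_j}{\bar e_{j,r}}\ \ge\ \frac1r .$$

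Fix a small $\epsilon>0$, $K>0$ and $0<\beta<1/3$, and let $\mathcal R=(r_0n^\epsilon,r_1]$. Call $r\in\mathcal R$ *irregular* if $\max_{j,l}|\delta_j^0-\delta_l^0|>\beta/2$, and *regular* otherwise.

**Lemma 4.** *There is $c_\beta>0$ such that, uniformly over these orders,*

$$R\ge\frac{1-3\beta}2\sum_{r\in\mathcal R}\min(\sigma_r^2,Kb_r)+c_\beta\sum_{r\ \rm irregular}\min_jp_j(x_r)+\sum_{r\in\mathcal R}\log\Big(1+\frac{\nu_r}{Z_r}\Big)-o_p(\log n).$$

*Proof.* Let $\kappa_r=-\beta^{-1}\log\sum_{j\le m}p_j^{1-\beta}q_r(j)^\beta\ge0$. The partial products of $\exp\{\beta(\kappa_r-\rho_r)\}$ form a martingale with mean one, so $R\ge\sum_r\kappa_r-O_p(1)$.

Put $u_j=\delta_j-\log Z_r$. Using $-\log x\ge1-x$ and $\sum_jp_je^{u_j}=1$, we get

$$\kappa_r\ge\log(1+\nu_r/Z_r)+\sum_jp_j\varphi(u_j),\qquad \varphi(u)=e^u-1-(e^{\beta u}-1)/\beta .\tag{10}$$

The function $\varphi$ vanishes at zero, its derivative has the sign of $u$, and $\varphi''\ge1-3\beta$ on $[-\beta,\beta]$.

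By (3), uniformly in $r$,

$$p_j=w_jn^{o(1)},\qquad \bar e_{j,r}=rw_jn^{o(1)},\qquad |V_r|\le n^{o(1)},\qquad |H_r|+b_r\le n^{o(1)}/r .$$

Doob's inequality on dyadic blocks gives $|M_r|\le\sqrt r\,n^{o(1)}$ for all $r$, with probability tending to one. Expanding $\log\{e\,\phi(x_r-t/e)\}$ about the mean of $(e_j,t_j)$ then gives, for $r\in\mathcal R$,

$$\delta_j=\delta_j^0+\xi(x_r,j)^TH_rM_{r-1}+O\{n^{o(1)}/(rw_j)\}.\tag{11}$$

The remainder also absorbs the terms involving $a$ and $\tau_j$. In particular, $\delta_j-\delta^0_j\to0$ uniformly.

At an irregular step some $|u_j|$ exceeds $\beta/8$, so the sum in (10) is at least $2c_\beta\min_jp_j$. Half of this exceeds $Kb_r$ for large $n$, because $rw_*\ge c_0n^\epsilon$. Thus irregular steps supply their share of both of the first two sums in the lemma.

At a regular step all $|u_j|\le\beta$, so the sum in (10) is at least $\frac12(1-3\beta)\operatorname{Var}_r\delta$. Let $Y$ have blocks $c_rV_r^{1/2}H_rM_{r-1}$, indexed by the regular steps. Choose $c_r\in[0,1]$ so that block $r$ has mean square $\min(\sigma_r^2,Kb_r)$. The variances of the remainders in (11) sum to at most $\sum_{\mathcal R}n^{o(1)}/(r^2w_*)=o(1)$. Hence

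$$\Big(\sum_{r\ \rm regular}\operatorname{Var}_r\delta\Big)^{1/2}\ge|Y+v|-o(1),$$

where $v$ comes from the $\delta_j^0$ and is nonrandom. Since $\sum_{\mathcal R}b_r=O(\log n)$, Lemma 3 completes the proof once we show that $\varsigma=o(\log n)$.

The contribution $Y^{(i)}$ of label $i$ has fourth moment at most $n^{o(1)}w_*^{-1}\max(i,r_0n^\epsilon)^{-2}$, and these bounds sum to $o(1)$. For $r\le r'$, the squared Frobenius norm of block $(r,r')$ of $\Gamma$ is at most

$$\min\{K^2b_rb_{r'},\ n^{o(1)}/r'^2\}.$$

By the second bound, pairs with $r'>rn^{\epsilon'}$ contribute $o(1)$ to $\operatorname{tr}(\Gamma^2)$. Also $b_r$ is asymptotic to the increment of $\sum_j\log\bar e_{j,r}$. By the first bound, the other pairs therefore contribute at most $C(\epsilon'+o(1))\log^2n$. Let $\epsilon'\to0$. □

**Proof of Theorem 1.** (a) Here $m=d$ and $L=R+O_p(1)$. Put

$$G_r=I+\sum_{i\le r}V_i,\qquad \chi_r=\operatorname{tr}(V_rG_r^{-1}),\qquad \ell_r=\sum_j\frac{p_j(1-p_j)}{\bar e_{j,r}} .$$

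Then $\ell_r\le\min\{b_r,\operatorname{tr}(V_rH_r)\}$. The inequality $\chi_r\le\log\det G_r-\log\det G_{r-1}$, familiar from stochastic regression (Lai and Wei 1982), follows by applying $1-x\le-\log x$ to the eigenvalues of $G_r^{-1}G_{r-1}$. Because the $V_i$ share a null space of dimension two, $\sum_r\chi_r\le(2d-2+o(1))\log n$.

For $\eta>0$, expand $\operatorname{tr}\{V_r(H_r-\eta G_r^{-1})G_r(H_r-\eta G_r^{-1})\}\ge0$. With $K=2\eta$ this gives

$$\min(\sigma_r^2,Kb_r)\ge2\eta\ell_r-\eta^2\chi_r-n^{o(1)}/r^2 .$$

Suppose that, for some $\omega>0$ depending only on $Q_0$,

$$\sum_{r\in\mathcal R}\ell_r\ge\omega\,(1-2\epsilon-o(1))\log n .\tag{12}$$

Take $\eta=\omega/(2d-2)$ in Lemma 4, and let $\epsilon,\beta\to0$. We obtain $L\ge\omega^2\log n/\{4(d-1)\}-o_p(\log n)$, and Lemmas 1 and 2 give (a).

For $d\ge3$, each $p_j$ with $1<j<d$ vanishes at $\pm\infty$ and so is bounded away from one. Since $\sum_{\mathcal R}p_j/\bar e_{j,r}=(1-\epsilon+o(1))\log n$, (12) holds with the stated $\omega$.

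For $d=2$, extreme customers have nearly certain labels, and a further argument is needed. If more than $n^{\epsilon/2}$ steps are irregular, Lemma 4 already gives $R\ge n^{\epsilon/3}$ with probability tending to one. Assume there are fewer.

Write $\log\{p_2(x)/p_1(x)\}=g_*(x-x_*)$, where $g_*=y_2-y_1$. Let $g_r=\bar y_{2,r}-\bar y_{1,r}$, and let $\bar x_r$ be the midpoint of these two means. Apply Jensen's inequality to $\bar e_{2,r}=\sum_{i<r}p_1(x_i)e^{g_*(x_i-x_*)}$ and to the corresponding expression for $\bar e_{1,r}$. This gives

$$g_*(\bar y_{1,r}-x_*)\le\log(\bar e_{2,r}/\bar e_{1,r})\le g_*(\bar y_{2,r}-x_*).$$

It follows that

$$\big|\delta_2^0-\delta_1^0-(g_r-g_*)(x_r-\bar x_r)\big|\le g_*g_r/2 .$$

At a regular step with $g_r\ge G:=4g_*+4$, this forces $|x_r-\bar x_r|\le g_r/4$. The customer then lies between the two means, at distance at least 1 from each, so $g_{r+1}\le g_r-1/r$.

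Any step in $\mathcal R$ changes $g_r$ by at most $n^{-\epsilon+o(1)}$, so the irregular steps have total effect $o(1)$. Since $g_r\le4\sqrt{\log n}$, the gap falls below $G$ before time $n^{2\epsilon}$ and stays below $G+1$ afterwards.

Choose $u>4(G+1)$ such that $2\omega:=p_1(x_*+u)=p_2(x_*-u)<1/4$. One value of $u$ serves for all large $n$, and $\omega$ then has a positive limit depending only on $Q_0$. Put $o_r=\sum_{i<r}p_1(x_i)p_2(x_i)$ and $\underline e_r=\min_j\bar e_{j,r}$.

Suppose that $o_r<\omega\underline e_r$. Then at least $\bar e_{2,r}/2$ earlier customers exceed $x_*+u$, and at least $\bar e_{1,r}/2$ lie below $x_*-u$. All the terms in the identity

$$\bar e_{1,r}\,\bar e_{2,r}\,g_r=\sum_{i<i'<r}\{p_2(x_i)-p_2(x_{i'})\}(x_i-x_{i'})$$

are nonnegative, so $g_r\ge u/4>G+1$. Consequently $o_r\ge\omega\underline e_r$ for $r\ge n^{2\epsilon}$. Summation by parts over this range, with $o_r\le\underline e_r$, gives

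$$\sum_r\ell_r\ge\sum_r\frac{o_{r+1}-o_r}{\underline e_{r+1}}\ge\omega\sum_r\frac{\underline e_{r+1}-\underline e_r}{\underline e_{r+1}}-1 .$$

This proves (12), because $\underline e_r=rn^{o(1)}$.

(b) Let $\Phi$ be the standard normal distribution function, and put

$$\Xi(t)=\log\frac{\Phi(t)\,\phi\{t+\phi(t)/\Phi(t)\}}{\phi(t)} .$$

For the increasing order, the uniform law of large numbers gives

$$\delta_1^0-\delta_2^0=\Xi(x_r-y_{1,0})-\Xi(x_r-y_{2,0})+o_p(1)$$

uniformly for bounded $x_r$. Since $\Xi(0)<0=\Xi(+\infty)$, the function $\Xi$ is not periodic. So this difference is bounded away from zero on some bounded interval. For small $\beta$, all customers in that interval give irregular steps, and they form a positive fraction of the sample. Lemma 4 yields $L\ge2c'n$ with probability tending to one. □

### A.3 The Feedback Order

**Proof of Theorem 2.** Define $\widehat S_r$, $\widehat M_r$ and $\widehat T_r$ from $\widehat\theta$ and the actual labels. Thus $U=\widehat T_{r-1}$ whenever step 1 selects the identity. Let $P_n$ be the empirical distribution.

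The quantities $\sqrt n|\widehat\theta-\theta_0|$, $|\widehat S_n|/\sqrt n$, $\int e^{x^2/4}dP_n$, and $\sqrt n$ times the Kolmogorov distance from $P_n$ to $P_0$, are all $O_p(1)$. We condition on data for which they are at most $K$.

Given the past and $x_r$, the label $z_r$ still has probabilities $p_j(x_r)$. For $r\le n/2$, the law of $x_r$ given the past is at most $4P_n$. For $r>n/2$, the same is true given the first half of the run. By Burkholder's inequality and $|\widehat p_j-p_j|\le Cn^{-1/2}e^{C|x|}$, we have $\|\widehat M_r\|_p\le C_p\sqrt n$ for every $p$.

We claim that, for large $n$, every probability measure $P\le4P_n$ satisfies

$$\iint\big|t^T\{\widehat s(x)-\widehat s(x')\}\big|\,dP\,dP\ge c_0,\qquad\int\sum_jp_j\log\frac{\widehat p_j}{\widehat p_{\pi(j)}}\,dP\ge c_0,\tag{13}$$

for all unit vectors $t\perp\widehat\mu$ and all permutations $\pi$ other than the identity. Otherwise, a subsequence has a weak limit $P\le4P_0$ for which one of these integrals vanishes at $\theta_0$. In the first case the analytic function $t^Ts$ is constant. By (2) it equals $t^T\mu=0$, which contradicts linear independence. In the second case two distinct $p_j$ agree on a set of positive measure, which is impossible.

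For $r\le n/2$, let $\mathcal E_r$ be the event that the identity is the unique maximizer in step 1 and $|\widehat M_{r-1}|\le n^{3/4}$. The second bound in (13) and Burkholder's inequality give $\mathbb P(\mathcal E_r^c)\le C_pr^{-p}$ for every $p$.

On $\mathcal E_r$, put $t=\widehat T_{r-1}/|\widehat T_{r-1}|$ when this is defined. By (2), $t\perp\widehat\mu$. The sum of $t^T\widehat s$ over the unseated customers is

$$t^T(\widehat S_n-\widehat T_{r-1}+\widehat M_{r-1})\le K\sqrt n+n^{3/4},$$

so its average is at most $o(1)$. The minimum of two independent draws has mean equal to this average minus half their mean absolute difference. By (13),

$$\mathbb E\{t^T(\widehat T_r-\widehat T_{r-1})\mid\text{past}\}\le-c_0/3\qquad\text{on }\mathcal E_r .$$

We now use the drift argument of Hajek (1982). For an increment $\zeta$ we have $|T+\zeta|\le|T|+t^T\zeta+|\zeta|^2/(2|T|)$. Thus $|\widehat T_r|$ has negative drift on $\mathcal E_r$ outside a fixed ball, and its increments have bounded conditional exponential moments. For a small $\eta>0$ and some $\vartheta<1$,

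$$\mathbb E(e^{\eta|\widehat T_r|}\mid\text{past})\le\vartheta\,e^{\eta|\widehat T_{r-1}|}+C\qquad\text{on }\mathcal E_r .$$

By iteration, the $p$th moment of $|\widehat T_r|$ on $\mathcal E_{i+1}\cap\cdots\cap\mathcal E_r$, given the first $i$ steps, is at most $C_p(1+|\widehat T_i|^p)$. Decompose according to the last $i\le r$ at which $\mathcal E_i$ fails, and use $\|\widehat T_i\|_{2p}\le C_pi$. This gives

$$\mathbb E|\widehat T_r|^p\le C_p+C_p\sum_ii^p\,\mathbb P(\mathcal E_i^c)^{1/2}\le C_p',\qquad r\le n/2 .$$

In the second half, the increments of $\widehat S_r$ are sampled without replacement. Their total is $\widehat S_n-\widehat T_{\lfloor n/2\rfloor}+\widehat M_{\lfloor n/2\rfloor}$, which has $L^p$ norm $O(\sqrt n)$. Absolute central moments of such partial sums are at most those under sampling with replacement (Hoeffding 1963, Theorem 4). Hence $\|\widehat T_r\|_p\le C_p\sqrt n$ for $r>n/2$. Since $|T_r|\le C(|\widehat T_r|+r/\sqrt n)$, we conclude that

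$$\|T_r\|_p\le C_p(1+r/\sqrt n)\qquad\text{for all }r\le n .$$

Use (9) when $(1+|T_{r-1}|)/r$ is small. Otherwise use the crude bound $|\delta_j|\le C(\log2r+x_r^2+|T_{r-1}|^2)$. Together these give

$$|\delta_j|\le C(1+x_r^2)\Big\{\frac{1+|T_{r-1}|}r+\frac{(1+|T_{r-1}|)^6}{r^4}\Big\}.$$

As $1+r/\sqrt n\le2\sqrt r$, it follows that $\sum_r\mathbb E\max_j\delta_j^2\le C\sum_r(r^{-2}+n^{-1})\le C$.

In (8) we have $\nu_r=0$. The terms $\delta_{z_r}-\bar\delta$ are martingale differences, and $0\le\log Z_r-\bar\delta\le\max_j\delta_j^2/2$ by Hoeffding's lemma. Thus $R=O_p(1)$. The theorem follows from (6) and Lemmas 1 and 2. □

### A.4 Representative Orders

Under a representative order each $x_r$ has law $P_0$.

**Lemma 5.** *Let $g$ be absolutely continuous with $|g|+|g'|\le Ce^{C|x|}$, and put $\Sigma_r=\sum_{i\le r}\{g(x_i)-\int gf_\theta\}$. For $p\ge2$, uniformly in $n\ge r$, the norm $\|\Sigma_r\|_p$ is $o(r)$ for a representative order and $O(\sqrt r)$ for the shuffle. For a stratified order, $\|\Sigma_r-(r/n)\Sigma_n\|_p\le Cr^{1/4}$ and $\|\Sigma_n\|_p\le C\sqrt n$. In all cases,*

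$$\sum_{r'<r\le r''}\frac{g(x_r)}r=\Big(\int gf_\theta\Big)\log\frac{r''}{r'}+o_p(\log n),\qquad 1\le r'<r''\le n.\tag{14}$$

*Proof.* The bounds for $\Sigma_n$ and for the shuffle concern iid terms, whose means are $O(n^{-1/2})$ by (3). Let $D_r(x)$ be the signed difference in the definition of $D_r$. Then $\Sigma_r-(r/n)\Sigma_n=-\int D_r(x)g'(x)\,dx$. Minkowski's inequality and the normal tails of $P_0$ give

$$\|D_r(x)\|_p\le\min\{\|D_r\|_p,\ Cre^{-c_0x^2}\}.$$

So the integral has norm at most $Cr^{1/8}\|D_r\|_p^{7/8}$. Since $D_r\le r$, this proves the remaining moment bounds. Summation by parts gives (14). □

By (3), the lemma applies uniformly to $p_j(x)(1,x-y_j)/w_j$ and to the entries of $s$ and $V$. It also applies to $\min(K,h/f_\theta)$.

**Proof of Theorem 3.** (a) By Lemma 5, the differences

$$\bar e_{j,r}/(rw_j)-1,\qquad \bar y_{j,r}-y_j,\qquad r^{-1}\sum_{i<r}V_i-F_\theta$$

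tend to zero in probability, uniformly over the choice of $r\in\mathcal R$. Hence $rH_r\to I$ and, by (11), $Z_r\to1$ in the same sense.

By bounded convergence, we may replace $\min(r\sigma_r^2,K)$ by $\min\{\operatorname{tr}(F_\theta V_r),K\}$, and $\min\{r\log(1+\nu_r/Z_r),K\}$ by $\min(r\nu_r,K)$, with errors that are uniformly $o(1)$ in mean. Insert these in Lemma 4, using $b_r\ge1/r$, and apply (14). Letting $K\to\infty$ and $\epsilon,\beta\to0$ gives the lower bound in (7). Lemmas 1 and 2 give (a).

(b), (c) Consider the event that, throughout the phase and for every $j$,

$$|x_r|\le K\sqrt{\log2r},\qquad |T_{j,r-1}|\le K\sqrt r\,(rw_j)^{1/10}.$$

Its probability is close to one for large $K$, uniformly in large $n$. The first inequality follows from a union bound. For $M_r$, and for $S_r$ under the shuffle, use Doob's inequality on dyadic blocks. For $S_r$ under stratification, use Lemma 5 with $p=8$ and a union bound.

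Work on this event. Let $\varepsilon_j=(rw_j)^{-2/5}$, let $\tilde\delta_j=\xi(x_r,j)^TT_{r-1}/r$, and let $\bar h$ be the $\mathrm N(0,A+2)$ density. Then

$$|\delta_j|+|\tilde\delta_j|\le C(1+x_r^2)\varepsilon_j,\qquad|\delta_j-\tilde\delta_j|\le C(1+x_r^2)\varepsilon_j^2,\qquad p_j(1+e^{\delta_j})\le Cw_j\frac{\bar h(x_r)}{f_\theta(x_r)} .$$

The first two bounds follow from (9) when $rw_j$ is large, and from the boundedness of $e_j$ and $t_j$ otherwise. The third holds because $e_j+a\le Crw_j$ and $h_{j,r}$ has bounded mean. We also have

$$\sum_jp_j(|\delta_j|+\delta_j^2)\le Cr^{-1/3},$$

since $\varepsilon_j\le Cr^{-2/5}$ for $j\le d$ and $p_j\le n^{-1/2+o(1)}$ for $j>d$.

Let $\Psi(u)=\log\sum_jp_je^{u\delta_j}$. On $[0,1]$ we have $\Psi(u)\ge u\bar\delta\ge-C$, so $|\Psi'''(u)|\le C\sum_jp_j(1+e^{\delta_j})|\delta_j|^3$. Put

$$\psi_r=(1+x_r^2)^3\,\frac{\bar h(x_r)}{f_\theta(x_r)}\sum_jw_j(rw_j)^{-6/5}.$$

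Then $\log Z_r=\bar\delta+\frac12\operatorname{Var}_r\delta+O(\psi_r)$. Hölder's inequality gives $\operatorname{Var}_r\delta=\operatorname{Var}_r\tilde\delta+O(\psi_r)$. Since $Z_r\ge c_0$, we also have

$$|\log(1+\nu_r/Z_r)-\log(1+\nu_r)|\le C\min(1,\nu_r)\,|\log Z_r|=O(\psi_r).$$

Finally $\sum_r\mathbb E\psi_r=O(1)$, because $r_0w_j$ is bounded below. Summing (8), we obtain

$$R=\frac12\sum_r\frac{T_{r-1}^TV_rT_{r-1}}{r^2}+\sum_r\log(1+\nu_r)-\sum_r(\delta_{z_r}-\bar\delta)+O_p(1).\tag{15}$$

The first sum has mean $O(\log n)$. The last is a martingale whose conditional variances add up to the first sum plus $O_p(1)$, so it is $O_p(\sqrt{\log n})$. The ratio $h/f_\theta$ is uniformly integrable under $P_0$. Truncation and (14) therefore show that the middle sum is $a(N-m)\log(r_1/r_0)+o_p(\log n)$.

The first sum in (15) equals $|Y+v|^2$, where $Y$ has blocks $V_r^{1/2}M_{r-1}/r$ and $v$ has blocks $V_r^{1/2}S_{r-1}/r$. Apply Lemma 3 conditionally on the ordered data. Block $(r,r')$ of $\Gamma$ has $L^2$ norm at most $C/\max(r,r')$, and $\mathbb E|Y^{(i)}|^4\le Cw_*^{-1}\max(i,r_0)^{-2}$. Hence $\mathbb E\varsigma^2=O(\log n)$. By Lemma 5,

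$$\operatorname{tr}\Gamma=\sum_rr^{-2}\operatorname{tr}\Big(V_r\sum_{i<r}V_i\Big)=\operatorname{tr}(F_\theta^2)\log(r_1/r_0)+o_p(\log n).$$

For a stratified order, $\mathbb E|v|^2\le C\sum_r(r^{1/2}+r^2/n)/r^2=O(1)$. This proves (7), and hence (b).

For the shuffle, $\sum_rS_{r-1}^T(V_r-\mathbb EV_r)S_{r-1}/r^2$ is an $L^2$-bounded martingale, and $\mathbb EV_r=F_\theta+O(n^{-1/2})$. So we may replace $V_r$ by $F_\theta$ in $|v|^2$. The increments of $S_r$ are iid, with mean $O(n^{-1/2})$ and covariance $I-F_\theta-\mu\mu^T+o(1)$. A second application of Lemma 3, with the same bounds and $F_\theta\mu=0$, gives

$$|v|^2=\operatorname{tr}\{F_\theta(I-F_\theta)\}\log(r_1/r_0)+o_p(\log n).$$

In each phase this trace tends to $\operatorname{tr}\{F(I-F)\}$, which is positive by Section 2.2. This proves (c). □
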